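\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\renewenvironment{proof}{\noindent{\bf Proof.}}{~~$\Box$\medskip}
\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{prot}[thrm]{Proposition}
\newtheorem{corl}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfnt}[thrm]{Definition}
\newtheorem{remk}[thrm]{Remark}
\newtheorem{exa}[thrm]{Example}
\newcommand{\dd}{{\rm d}}
\newcommand{\CG}{\mathbb{C}_{\Gamma_\phi}}
\newcommand{\CB}{\bar{C}_{\Gamma_\phi}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{\bf On the greatest mass of a closed monotone set over the bivariate copulas with a given curvilinear section}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pointwise supremum of the bivariate copulas with a given curvilinear section is the greatest mass that they can put on a rectangle $[0,x]\times[0,y]$. We extend the known formula for this mass to all closed sets whose indicator is monotone in each variable, and we construct copulas attaining it. A decreasing boundary leads to a minimum over two points, an increasing one to a generalized total variation. Sharp upper bounds follow for both tails of $X+Y$ and of $X-Y$ when $X$, $Y$ and $\max\{X,Y\}$ have prescribed continuous distribution functions.

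{\it Keywords:} Copula, Curvilinear section, Monotone set, Total variation, Makarov bounds
\end{abstract}

\section{Introduction}

The individual behaviour of two random quantities is usually much better known than their dependence. Copulas, which go back to Sklar~\cite{S59}, isolate the unknown part, so that partial knowledge of the dependence is described by a set of copulas. One then wants to know how large the probability of a given event can be over this set. In risk aggregation the event typically concerns a sum $X+Y$, and in the study of treatment effects a difference $X-Y$.

A much studied kind of partial knowledge is the diagonal section or, more generally, a curvilinear section $\Gamma_\phi$~\cite{BMJ19}. Prescribing it amounts to prescribing the law of $\max\{X,Y\}$ along with those of $X$ and $Y$. The set $\CG$ of all copulas with this section has a smallest element, the Bertino copula. Its pointwise supremum was found by Kokol Bukov\v{s}ek et al.~\cite{KMS24} for diagonal sections, and by Ouyang, Sun and Zhang~\cite{OSZ24} for curvilinear ones. These results settle the question for the events $\{X\le x,\,Y\le y\}$.

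For sums, the best-possible bounds with only the marginals given are due to Makarov~\cite{M81} and R\"uschendorf~\cite{R82}; see also~\cite{FNS87}, and~\cite{CW26b} for more general sets. A pointwise bound on the copula can be turned into an \emph{improved standard bound} for the sum~\cite{EHJ03,WD90}. Lux and Papapantoleon~\cite{LP19} used this device for copulas known on a subset of their domain, and they also derived bounds from the laws of maxima. As we shall see, the improved standard bound need not be sharp over $\CG$. Sharp results are available under the constraint $X\le Y$, which is the special case in which $\max\{X,Y\}$ has the law of $Y$. They were obtained by Chen et al.~\cite{CLW22} for the sum, and by Kim~\cite{K14} and C\^ot\'e and Wang~\cite{CW26a} for the difference. In that case all the mass lies on one side of the curve. For a general section both sides carry mass, and one has to decide how the law of the maximum is shared between them.

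The aim of this paper is to find the greatest mass over $\CG$ of every closed set whose indicator is monotone in each variable, for every curvilinear section. The formula of~\cite{OSZ24} is the case of a rectangle $[0,x]\times[0,y]$, and it comes out of our proofs as a corollary. Section~\ref{Sec-Pre} fixes the notation, and Section~\ref{Sec-Split} describes how a section can be shared between the two sides of the curve. Sets with a decreasing boundary are treated in Section~\ref{Sec-Dec} and sets with an increasing boundary in Section~\ref{Sec-Inc}, while Section~\ref{Sec-Sum} gives the resulting bounds for sums and differences with continuous marginals.

\section{Preliminaries}\label{Sec-Pre}

This section collects the notions and the earlier results that we need.

\begin{dfnt}\cite{N06}
A (bivariate) \emph{copula} is a function of the form $C(x,y)=\mu_C([0,x]\times[0,y])$, where $\mu_C$ is a Borel probability measure on $[0,1]^2$ with uniform marginals.
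\end{dfnt}

Following~\cite{OSZ24}, we write $\Phi$ for the set of increasing homeomorphisms of $[0,1]$. For $\phi\in\Phi$, the set $\Delta_\phi$ consists of the functions $\Gamma_\phi$ on $[0,1]$ such that
\[
\max\{0,t+\phi(t)-1\}\le\Gamma_\phi(t)\le\min\{t,\phi(t)\}
\]
and both $\Gamma_\phi(t)$ and $t+\phi(t)-\Gamma_\phi(t)$ are increasing. Monotonicity is always meant in the weak sense. The copulas with $C(t,\phi(t))=\Gamma_\phi(t)$ for all $t$ form the set $\CG$. We put $\hat\Gamma_\phi(t)=t-\Gamma_\phi(t)$ and $\tilde\Gamma_\phi(t)=\phi(t)-\Gamma_\phi(t)$, and $\mathbb{V}_a^b$ stands for the total variation on $[a,b]$.

\begin{thrm}\label{thrm-OSZ}{\rm\cite{OSZ24}}
Let $\phi\in\Phi$ and $\Gamma_\phi\in\Delta_\phi$. The pointwise supremum $\CB$ of $\CG$ is given by
\[
\CB(x,\phi(t))=
\begin{cases}
\min\big\{\phi(t),\ x-\frac12\big(\mathbb{V}_t^x(\hat\Gamma_\phi)+\hat\Gamma_\phi(x)+\hat\Gamma_\phi(t)\big)\big\}&\text{if } t\le x\\[1mm]
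\min\big\{x,\ \phi(t)-\frac12\big(\mathbb{V}_x^t(\tilde\Gamma_\phi)+\tilde\Gamma_\phi(x)+\tilde\Gamma_\phi(t)\big)\big\}&\text{if } t\ge x.
\end{cases}
\]
\end{thrm}

\begin{dfnt}
A set $D\subseteq[0,1]^2$ is a \emph{lower set} if $(x,y)\in D$ implies $[0,x]\times[0,y]\subseteq D$, and a \emph{south-east set} if $(x,y)\in D$ implies $[x,1]\times[0,y]\subseteq D$. The complements of such sets are called \emph{upper sets} and \emph{north-west sets}, respectively. A set of any of the four kinds is \emph{monotone}.
\end{dfnt}

It is convenient to straighten the curve and to treat the two variables alike. Let $\II$ be the set of continuous increasing functions $A$ on $[0,1]$ with $A(0)=0$. For a continuous function $A$ of bounded variation, $\dd A$ denotes its signed Lebesgue--Stieltjes measure, which has no atoms. The superscript $+$ denotes the positive part, and $\wedge$ the minimum, of numbers or of measures.

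\begin{dfnt}
A triple $(F,G,H)$ of functions in $\II$ is \emph{admissible} if $F(1)=G(1)=H(1)=1$, $H\le\min\{F,G\}$ and $F+G-H$ is increasing. We then denote by $\PP$ the set of laws of all random pairs $(X,Y)$ in $[0,1]^2$ such that $X$, $Y$ and $\max\{X,Y\}$ have distribution functions $F$, $G$ and $H$. We also put
\[
p=F-H\qquad\text{and}\qquad q=G-H.
\]
\end{dfnt}

The functions $p$ and $q$ are nonnegative and vanish at $0$ and $1$. The triple $({\rm id},\phi,\Gamma_\phi)$ is admissible, with $p=\hat\Gamma_\phi$ and $q=\tilde\Gamma_\phi$. We call this the \emph{copula case}. In it, the homeomorphism $(x,y)\mapsto(x,\phi(y))$ carries $\PP$ onto $\{\mu_C\mid C\in\CG\}$ and preserves each kind of monotone set. It maps the triangles
\[
T_1=\{(x,y)\in[0,1]^2\mid x\le y\},\qquad T_2=\{(x,y)\in[0,1]^2\mid y\le x\}
\]
onto the two sides of the curve.

Let $A,B\in\II$ with $A(1)=B(1)$. A \emph{coupling} of $(A,B)$ is a Borel measure on $[0,1]^2$ with marginals $\dd A$ and $\dd B$. Put $A^{-1}(w)=\min\{t\mid A(t)\ge w\}$. The \emph{comonotone coupling} $M[A,B]$ is the image of Lebesgue measure on $]0,A(1)[$ under $w\mapsto(A^{-1}(w),B^{-1}(w))$.

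\begin{remk}\label{remk-basic}
(i) $M[A,B]$ is concentrated on $T_1$ if $A\ge B$, and on $T_2$ if $A\le B$.

(ii) Let $N$ be a north-west set that is open in $[0,1]^2$. If $A(x)\le B(y)$ for all $(x,y)\in N$, then $M[A,B](N)=0$. Indeed, $N$ is the union of the rectangles $[0,x]\times[y,1]$ with rational $(x,y)\in N$, and each of them has mass $(A(x)-B(y))^+=0$.

(iii) Let $h$ be continuous on $[0,c]$, let $B\in\II$, and let $B-h$ be increasing. Then $t\mapsto\max_{[0,t]}h$ and $t\mapsto\min_{[t,c]}h$ are increasing on $[0,c]$, and their increments do not exceed those of $B$. Indeed, the increment of either function over $[s,t]$ is at most $h(t')-h(s')$ for some $s\le s'\le t'\le t$.
\end{remk}

\section{Splitting of a curvilinear section}\label{Sec-Split}

Throughout Sections~\ref{Sec-Split}--\ref{Sec-Inc}, $(F,G,H)$ is an admissible triple. In this section we divide $\dd H$ into a part that must come from $T_1$, a part that must come from $T_2$, and a free part. The idea of building a copula from separate masses on the two sides of the curve is not new; compare~\cite{DJ08,KMS24,OS24}. The later sections are concerned with choosing these masses optimally for a given set.

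Define
\[
E_1(t)=\tfrac12\big(\mathbb{V}_0^t(p)-p(t)\big),\quad E_2(t)=\tfrac12\big(\mathbb{V}_0^t(q)-q(t)\big),\quad E_0=H-E_1-E_2 .
\]
By the Jordan decomposition, $\dd E_1=(\dd H-\dd F)^+$ and $\dd E_2=(\dd H-\dd G)^+$. Hence,
\begin{equation}\label{eq-meet}
\dd E_0+\dd E_2=\dd H\wedge\dd F\qquad\text{and}\qquad\dd E_0+\dd E_1=\dd H\wedge\dd G .
\end{equation}
Further, let
\[
f(x,y)=E_2(x)+E_1(y)+E_0(\max\{x,y\})
\]
and
\[
U(x,y)=\min\{F(x),G(y),f(x,y)\}.
\]

\begin{lemm}\label{lemm-U}
We have $E_0\in\II$. The functions $f$ and $U$ are continuous and increasing, with $f(t,t)=U(t,t)=H(t)$. Moreover, every $\pi\in\PP$ satisfies:
\begin{itemize}
\item[{\rm(i)}] $\pi([0,x]\times[0,y])\le U(x,y)$ for all $x,y$;
\item[{\rm(ii)}] $\pi([0,x]\times\,]y,1])\le p(x)$ if $x\le y$, and $\pi(\,]x,1]\times[0,y])\le q(y)$ if $y\le x$.
\end{itemize}
\end{lemm}
\begin{proof}
Let $\alpha,\beta,\gamma$ be the densities of $\dd F,\dd G,\dd H$ with respect to $\dd F+\dd G$. From $0\le\gamma\le\alpha+\beta$ we get $(\gamma-\alpha)^++(\gamma-\beta)^+\le\gamma$. Thus $E_0\in\II$, and the properties of $f$ and $U$ follow.

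(i) The bounds $F(x)$ and $G(y)$ are clear. By symmetry, let $y\le x$. On $]y,x]$, the measure $S\mapsto\pi(S\times[0,y])$ is dominated by both $\dd F$ and $\dd H$. So \eqref{eq-meet} gives
\[
\pi([0,x]\times[0,y])\le H(y)+(\dd E_0+\dd E_2)(\,]y,x])=f(x,y).
\]

(ii) The first set lies in $[0,x]\times\,]x,1]$, which has mass $p(x)$. The second lies in $]y,1]\times[0,y]$, which has mass $q(y)$.
\end{proof}

For $y\le x$ we have
\[
f(x,y)=H(x)-E_1(x)+E_1(y)=F(x)-\tfrac12\big(\mathbb{V}_y^x(p)+p(x)+p(y)\big)\le F(x),
\]
and symmetrically for $x\le y$. In the copula case, $U(x,t)$ is therefore the expression displayed in Theorem~\ref{thrm-OSZ}.

\begin{dfnt}
A \emph{splitting} is a function $Z\in\II$ with $\dd E_1\le\dd Z\le\dd E_1+\dd E_0$. With a splitting we associate the functions
\[
F_1=p+Z,\qquad G_1=Z,\qquad F_2=H-Z,\qquad G_2=G-Z .
\]
\end{dfnt}

Note that $F_1-G_1=p$ and $G_2-F_2=q$.

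\begin{prot}\label{prot-split}
Let $Z$ be a splitting. Then $F_i,G_i\in\II$ and $F_i(1)=G_i(1)$ for $i=1,2$. If $\pi_i$ is a coupling of $(F_i,G_i)$ concentrated on $T_i$ for $i=1,2$, then $\pi_1+\pi_2\in\PP$.
\end{prot}
\begin{proof}
We have $\dd F_1\ge\dd p+\dd E_1=(\dd p)^+$, and $\dd Z\le\dd H\wedge\dd G$ by \eqref{eq-meet}. Together with $p(1)=q(1)=0$, this proves the first claim. The marginals of $\pi_1+\pi_2$ are given by $F_1+F_2=F$ and $G_1+G_2=G$. The larger coordinate is $y$ on $T_1$ and $x$ on $T_2$, so its distribution function is $G_1+F_2=H$.
\end{proof}

\section{Representation of the greatest mass of a lower set}\label{Sec-Dec}

In this section we first solve the problem on one triangle, and then find a splitting that balances the two triangles. For a nonempty lower set $D$, put
\[
D^*=\{(x,y)\in[0,1]^2\mid D\cap(\,]x,1]\times\,]y,1])=\emptyset\}
\]
and $c=\sup\{t\mid(t,t)\in D\}$. The set $D^*$ is closed, and it contains $(c,c)$ and every point outside $D$. Hence
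\[
K_1=\{(x,y)\in D^*\mid x\le c\le y\}\quad\text{and}\quad K_2=\{(x,y)\in D^*\mid y\le c\le x\}
\]
are nonempty and compact.

The next lemma is a version of Makarov's construction under an order constraint. The function $P$ in its proof comes from the lower bound for ordered pairs in~\cite{AMZ20,NW22}; for the half-planes $x+y\le s$, compare~\cite{CLW22}.

\begin{lemm}\label{lemm-oneside}
Let $D$ be a nonempty closed lower set, and let $A,B\in\II$ satisfy $A\ge B$ and $A(1)=B(1)$. Let $r$ be a real number such that
\[
r\le A(x)-B(x)+B(y)\qquad\text{for all }(x,y)\in K_1.
\]
Then some coupling of $(A,B)$ concentrated on $T_1$ gives $D$ mass at least $r$.
\end{lemm}
\begin{proof}
Put $e=A-B$ and
\[
P(t)=\min_{[t\wedge c,\,c]}e,\qquad Q(t)=(B(t)-B(c))^+\wedge e(c).
\]
Then
\begin{align*}
A(t)&=\big(A(t\wedge c)-P(t)\big)+P(t)+(A(t)-A(c))^+,\\
B(t)&=B(t\wedge c)+Q(t)+(B(t)-A(c))^+ .
\end{align*}
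All six summands belong to $\II$, the first one by Remark~\ref{remk-basic}(iii). Corresponding summands agree at $t=1$, where their values are $B(c)$, $e(c)$ and $A(1)-A(c)$. We couple the three pairs separately.

In the first and the third pair, the summand of $A$ dominates that of $B$. Their comonotone couplings are thus concentrated on $T_1$. The first one puts the mass $B(c)$ on $[0,c]^2\subseteq D$.

Every coupling of $(P,Q)$ is concentrated on $[0,c]\times[c,1]\subseteq T_1$. It remains to find one that gives $D$ mass at least $\ell=(r-B(c))^+$. Since $(c,c)\in K_1$, we have $\ell\le e(c)$. For $0<w<e(c)$, let
\[
\xi(w)=\begin{cases}P^{-1}(\ell-w)&\text{if }w<\ell\\ P^{-1}(w)&\text{if }w\ge\ell,\end{cases}
\qquad\eta(w)=Q^{-1}(w).
\]
The image of Lebesgue measure under $(\xi,\eta)$ is a coupling of $(P,Q)$. We claim that $(\xi(w),\eta(w))\in D$ whenever $0<w<\ell$.

Suppose not. We have $0<\xi(w)\le c<\eta(w)$, and $D$ is closed. So there is a point $(x,y)\notin D$ with $0\le x<\xi(w)$ and $c\le y<\eta(w)$. Then $P(x)<\ell-w$ and $Q(y)<w<e(c)$, and the latter gives $B(y)<B(c)+w$. Choose $t\in[x,c]$ with $e(t)=P(x)$. The point $(t,y)$ is outside $D$, hence in $K_1$. However,
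\[
e(t)+B(y)<\ell+B(c)=r,
\]
which contradicts the assumption.
\end{proof}

We can now prove the first main result.

\begin{thrm}\label{thrm-lower}
Let $(F,G,H)$ be admissible and $D$ be a nonempty Borel lower set. Then
\begin{align*}
\sup_{\pi\in\PP}\pi(D)
&=\min\big\{p(x_1)+q(y_2)+U(x_2,y_1)\mid(x_i,y_i)\in D^*\cap T_i,\ i=1,2\big\}\\
&=\min\big\{p(x_1)+q(y_2)+f(x_2,y_1)\mid(x_i,y_i)\in K_i,\ i=1,2\big\}.
\end{align*}
The supremum is attained if $D$ is closed.
\end{thrm}
\begin{proof}
Denote the first minimum by $m_0$ and the second by $m$. Clearly, $m_0\le m$.

\emph{Upper bound:} Let $(x_i,y_i)\in D^*\cap T_i$. A point $(x,y)\in D$ satisfies $x\le x_1$ if $y>y_1$, and $y\le y_2$ if $x>x_2$. Hence,
\[
D\subseteq\big([0,x_1]\times\,]y_1,1]\big)\cup\big(\,]x_2,1]\times[0,y_2]\big)\cup\big([0,x_2]\times[0,y_1]\big).
\]
By Lemma~\ref{lemm-U}, $\pi(D)\le m_0$ for all $\pi\in\PP$.

\emph{Attainment for closed $D$:} Define
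\[
g(t)=\min_{(x,y)\in K_1}\big(p(x)+f(t,y)\big),\qquad r=g(0),\qquad Z=H-g+r .
\]
For fixed $y$, the increments of $t\mapsto f(t,y)-E_2(t)$ lie between $0$ and those of $E_0$. This property survives adding constants and taking minima. Thus $g$ is continuous and $\dd E_2\le\dd g\le\dd E_2+\dd E_0$. It follows that $Z$ is a splitting, and $F_2=g-r$.

For $(x,y)\in K_1$ we have $g(y)\le p(x)+f(y,y)=p(x)+H(y)$, that is,
\[
r\le F_1(x)-G_1(x)+G_1(y).
\]
By Lemma~\ref{lemm-oneside}, there is a coupling $\pi_1$ of $(F_1,G_1)$, concentrated on $T_1$, with $\pi_1(D)\ge r$.

For $(x,y)\in K_2$ we have $m\le q(y)+g(x)$, that is,
\[
m-r\le G_2(y)-F_2(y)+F_2(x).
\]
We apply Lemma~\ref{lemm-oneside} with the coordinates interchanged, $A=G_2$ and $B=F_2$. This gives a coupling $\pi_2$ of $(F_2,G_2)$, concentrated on $T_2$, with $\pi_2(D)\ge m-r$.

By Proposition~\ref{prot-split}, $\pi=\pi_1+\pi_2$ belongs to $\PP$, and $m\le\pi(D)\le m_0\le m$.

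\emph{General $D$:} The closure $\bar D$ is a lower set with the same $D^*$ and $c$, so $m_0=m$ by the closed case. The sets $D_n=(1-\frac1n)\bar D$ form an increasing sequence of closed lower subsets of $D$. If $D$ meets $]x,1]\times\,]y,1]$, then so does $D_n$ for large $n$. Hence the compact sets $D_n^*$ decrease to $D^*$. By compactness and continuity, the first minimum for $D_n$ tends to $m_0$. Each of these minima is at most $\sup_{\pi\in\PP}\pi(D)$, which completes the proof.
\end{proof}

The theorem contains Theorem~\ref{thrm-OSZ}, which has not been used so far.

\begin{corl}\label{corl-point}
For all $(x,y)\in[0,1]^2$, $\max_{\pi\in\PP}\pi([0,x]\times[0,y])=U(x,y)$.
\end{corl}
\begin{proof}
By symmetry, let $y\le x$. For $D=[0,x]\times[0,y]$ we have $c=y$. Let $(x_i,y_i)\in K_i$. If $x_2\ge x$, then $f(x_2,y_1)\ge f(x,y)$. If $x_2<x$, then $y_2=y$, and $q(y_2)+f(x_2,y_1)\ge q(y)+H(y)=G(y)$. So the maximum is at least $U(x,y)$. The reverse inequality is Lemma~\ref{lemm-U}(i).
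\end{proof}

In the copula case, Theorem~\ref{thrm-lower} reads as follows.

\begin{corl}
Let $\phi\in\Phi$, $\Gamma_\phi\in\Delta_\phi$ and $D$ be a nonempty Borel lower set. Then
\[
\sup_{C\in\CG}\mu_C(D)=\min\Big\{\hat\Gamma_\phi(x_1)+\tilde\Gamma_\phi(\phi^{-1}(y_2))+\CB(x_2,y_1)\Big\},
\]
where the minimum is over all $(x_1,y_1),(x_2,y_2)\in D^*$ with $y_1\ge\phi(x_1)$ and $y_2\le\phi(x_2)$. The supremum is attained if $D$ is closed.
\end{corl}

Upper sets are handled by a reflection.

\begin{corl}\label{corl-upper}
Let $D$ be a nonempty Borel upper set, and let $D_*$ consist of the points $(x,y)\in[0,1]^2$ with $D\cap([0,x[\,\times[0,y[\,)=\emptyset$. Then
\[
\sup_{\pi\in\PP}\pi(D)=\min\big\{q(x_1)+p(y_2)+1-F(x_2)-G(y_1)+U(x_2,y_1)\big\},
\]
where the minimum is over all $(x_1,y_1)\in D_*\cap T_2$ and $(x_2,y_2)\in D_*\cap T_1$. The supremum is attained if $D$ is closed.
\end{corl}
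\begin{proof}
Given the marginals $F$ and $G$, the maximum has distribution function $H$ if and only if the minimum has distribution function $F+G-H$. So $(X,Y)\mapsto(1-X,1-Y)$ maps $\PP$ onto the class determined by the admissible triple
\[
\big(1-F(1-t),\ 1-G(1-t),\ 1-(F+G-H)(1-t)\big).
\]
For this triple, $p(t)$ and $q(t)$ are replaced by $q(1-t)$ and $p(1-t)$. By Corollary~\ref{corl-point}, applied to both triples, its function $U$ takes the value $1-F(x)-G(y)+U(x,y)$ at $(1-x,1-y)$. Now apply Theorem~\ref{thrm-lower} to the reflection of $D$.
\end{proof}

The improved standard bound for a lower set $D$ is the minimum of $x+y-B_{\Gamma_\phi}(x,y)$ over $D^*$, where $B_{\Gamma_\phi}$ is the Bertino copula. The following example shows that it need not be sharp.

\begin{exa}
Let $\phi={\rm id}$, $\Gamma_\phi(t)=t^2$ and $D=\{(x,y)\in[0,1]^2\mid x+2y\le1\}$. Then $c=\frac13$, $p(t)=q(t)=t-t^2$ and $E_1(t)=E_2(t)=((t-\frac12)^+)^2$. Since $f$ is increasing, the points of $K_1$ and $K_2$ may be taken on the line $x+2y=1$. So we have to minimize
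\[
p(1-2y)+\tfrac14(1-x^2)+f(x,y),\qquad x\in[\tfrac13,1],\ y\in[\tfrac13,\tfrac12].
\]
If $x\ge\frac12$, then $f(x,y)=x-\frac14$, and the sum is at least $x-\frac14x^2\ge\frac7{16}$. If $x\le\frac12$, put $z=\max\{x,y\}$. Then $f(x,y)=z^2$, and the sum is at least $\frac14+2z-\frac{13}4z^2\ge\frac7{16}$. Equality holds for $x=y=\frac12$. Hence, the greatest mass of $D$ is $\frac7{16}$.

On the other hand, $x+y-B_{\Gamma_\phi}(x,y)=\max\{x,y\}+\min\{p(x),p(y)\}$, whose minimum over $D^*$ is $\frac12$. Enclosing $D$ in a rectangle and using Theorem~\ref{thrm-OSZ} also gives only $\CB(1,\frac12)=\frac12$.
\end{exa}

\section{Representation of the greatest mass of a closed south-east set}\label{Sec-Inc}

An increasing boundary may follow the curve closely and may cross it infinitely often. In this section we show that the greatest mass is then given by a generalized total variation. Sums over sequences of points appear in a similar role in Kim's bound~\cite{K14} for ordered pairs.

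Let $D$ be a closed south-east set and $N=[0,1]^2\setminus D$. Put
\[
D^\sharp=\{(x,y)\in[0,1]^2\mid D\cap([0,x[\,\times\,]y,1])=\emptyset\},
\]
which is a closed north-west set containing $N$. Put also $\lambda(x,y)=F(x)-U(x,y)$, so that $\lambda(t,t)=p(t)$.

\begin{dfnt}
A \emph{$D$-system} is a finite, possibly empty, sequence of triples $(u_k,x_k,y_k)$, $k=1,\dots,n$, such that
\[
0\le u_1\le x_1\le u_2\le\dots\le u_n\le x_n\le1,\qquad y_k\ge u_k,\qquad(x_k,y_k)\in D^\sharp .
\]
Its \emph{value} is $\sum_{k=1}^n\big(\lambda(x_k,y_k)-p(u_k)\big)$. For $t\in[0,1]$, we denote by $a(t)$ the supremum of the values of the $D$-systems with $x_k\le t$ for all $k$.
\end{dfnt}

We will show that $a(1)$ is the least mass of $N$. Let $O=\{t\mid(t,t)\in N\}$, which is open in $[0,1]$. We use the splitting given by
\[
\dd Z=\dd E_1+\mathbf 1_{[0,1]\setminus O}\,\dd E_0 .
\]
For this splitting, $\dd F_1=(\dd p)^+$ on $O$ and $\dd F_1=\dd F-\dd E_2$ outside $O$. Two lemmas are needed.

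\begin{lemm}\label{lemm-a}
The function $a$ has the following properties:
\begin{itemize}
\item[{\rm(i)}] $a\in\II$, $\dd a\le\dd F$ on $O$, and $\dd a\le\dd F_1$ outside $O$;
\item[{\rm(ii)}] $a(x)-a(u)\ge\lambda(x,y)-p(u)$ whenever $(x,y)\in D^\sharp$ and $u\le\min\{x,y\}$;
\item[{\rm(iii)}] $a(u)-p(u)\le a(t)-p(t)$ whenever $u\le t$ and $t$ lies in the closure $\bar O$;
\item[{\rm(iv)}] $\dd a\ge\dd F_1$ on $O$.
\end{itemize}
\end{lemm}
\begin{proof}
(i) Let $\rho=\dd F-\mathbf 1_{[0,1]\setminus O}\,\dd E_2$. By \eqref{eq-meet}, $\rho\ge\dd F-\dd E_2\ge0$. We first show that
\begin{equation}\label{eq-lambda}
\lambda(x,y)-\lambda(x',y)\le\rho([x',x])\qquad\text{if }(x,y)\in D^\sharp\text{ and }x'\le x .
\end{equation}
For $t\le y$ we have $f(t,y)\le H(y)\le G(y)$, and hence
\[
\lambda(t,y)=\big(F(t)-E_2(t)-E_1(y)-E_0(y)\big)^+ .
\]
So the increments of $\lambda(\cdot,y)$ on $[0,y]$ are bounded by $\rho$. If $y<x$, its increments on $[y,x]$ are bounded by $\dd F$, because $U$ is increasing. There $\dd F=\rho$, since $]y,x[\,\subseteq O$. This proves \eqref{eq-lambda}.

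Every triple of a $D$-system satisfies $\lambda(u_k,y_k)\le\lambda(u_k,u_k)=p(u_k)$. By \eqref{eq-lambda}, it contributes at most $\rho([u_k,x_k])$ to the value. In particular, $a$ is finite and $a(0)=0$. Clearly, $a$ is increasing.

Now let $s<t$ and take a $D$-system with all $x_k\le t$. Delete the triples with $u_k\ge s$. If some triple has $u_k<s<x_k$, replace its $x_k$ by $s$. The result is a $D$-system with all $x_k\le s$, and by the estimates above the value has dropped by at most $\rho([s,t])$. Hence $a(t)-a(s)\le\rho([s,t])$, which gives (i).

(ii) Append the triple $(u,x,y)$ to an arbitrary $D$-system with all $x_k\le u$.

(iii) Since $D^\sharp$ is closed, it contains $(t,t)$. Apply (ii) with $x=y=t$.

(iv) By (iii), $\dd a\ge\dd p$ on $O$. As $\dd a\ge0$, it follows that $\dd a\ge(\dd p)^+$ on $O$.
\end{proof}

We now distribute $a$ between the two triangles. Define
\[
a_2(t)=(\dd a-\dd F_1)(O\cap[0,t]),\qquad a_1=a-a_2,\qquad A_i=F_i-a_i\quad(i=1,2).
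\]
By Lemma~\ref{lemm-a}(i) and (iv), the functions $a_1,a_2,A_1,A_2$ all belong to $\II$. Moreover, $\dd A_1=0$ on $O$ and $\dd a_2=0$ outside $O$. Finally, put
\[
h=a_1-p=G_1-A_1 .
\]

\begin{lemm}\label{lemm-key}
The following inequalities hold for all $(x,y)\in N$:
\begin{itemize}
\item[{\rm(i)}] $A_1(x)\le G_1(y)-h(u)$ for all $u\le y$;
\item[{\rm(ii)}] $A_2(x)\le G_2(u)-a_2(u)$ for all $u\ge y$.
\end{itemize}
\end{lemm}
\begin{proof}
(i) We first prove that
\begin{equation}\label{eq-h}
h(u)\le h(t)\qquad\text{if }u\le t\text{ and }t\in\bar O .
\end{equation}
Take finitely many components of $O\,\cap\,]u,t[$. On each of them, $\dd(a-p)=\dd a_2+\dd G_1\ge\dd a_2$. Each of the remaining intervals of $[u,t]$ has its right endpoint in $\bar O$, so the increment of $a-p$ over it is nonnegative by Lemma~\ref{lemm-a}(iii). Add these estimates and let the chosen components exhaust $O\,\cap\,]u,t[$. We obtain
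\[
(a-p)(t)-(a-p)(u)\ge a_2(t)-a_2(u),
\]
which is \eqref{eq-h}. Now let $u\le y$. There are three cases.
\begin{itemize}
\item[\rm(a)] $x\le u$.

Then $h(u)=G_1(u)-A_1(u)\le G_1(y)-A_1(x)$ by monotonicity.

\item[\rm(b)] $u<x$ and $y\le x$.

Then $[y,x]\subseteq O$, so $A_1(x)=A_1(y)$. By \eqref{eq-h}, $h(u)\le h(y)=G_1(y)-A_1(x)$.

\item[\rm(c)] $u<x<y$.

Let $v=\sup\big(\{u\}\cup(O\cap[u,x])\big)$ and $z=\inf\big(\{y\}\cup(O\cap[x,y])\big)$. Either $v=u$ or $v\in\bar O$, so $h(u)\le h(v)$. Either $z=y$ or $(z,z)\in D^\sharp$, so $(x,z)\in D^\sharp$. The intervals $]v,x[$ and $]x,z[$ do not meet $O$. Therefore,
\[
a_1(x)-a_1(v)=a(x)-a(v)\quad\text{and}\quad G_1(z)-G_1(x)=f(x,z)-H(x).
\]
Lemma~\ref{lemm-a}(ii) now yields
\[
a_1(x)-a_1(v)\ge F(x)-f(x,z)-p(v)=F_1(x)-G_1(z)-p(v).
\]
Hence, $h(u)\le h(v)\le G_1(z)-A_1(x)\le G_1(y)-A_1(x)$.
\end{itemize}

(ii) If $u\ge x$, then $G_2(u)-a_2(u)\ge A_2(u)\ge A_2(x)$, because $G_2\ge F_2$. If $y\le u<x$, then $(x,u)\in N$ and $[u,x]\subseteq O$. By Lemma~\ref{lemm-a}(ii),
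\[
a(x)-a(u)\ge\lambda(x,u)-p(u)\ge F(x)-G(u)-p(u).
\]
Subtracting $a_1(x)-a_1(u)=F_1(x)-F_1(u)$ gives $a_2(x)-a_2(u)\ge F_2(x)-G_2(u)$, as required.
\end{proof}

This leads to the second main result.

\begin{thrm}\label{thrm-SE}
Let $(F,G,H)$ be admissible and $D$ be a closed south-east set. Then
\[
\max_{\pi\in\PP}\pi(D)=1-\sup\sum_{k=1}^n\big(F(x_k)-U(x_k,y_k)-p(u_k)\big),
\]
where the supremum is over all $D$-systems.
\end{thrm}
\begin{proof}
We have to show that $\min_{\pi\in\PP}\pi(N)=a(1)$.

\emph{Lower bound:} For a $D$-system, the rectangles $R_k=\,]u_k,x_k[\,\times\,]y_k,1]$ are pairwise disjoint subsets of $N$. The marginals have no atoms, so Lemma~\ref{lemm-U} gives, for every $\pi\in\PP$,
\[
\pi(R_k)=\pi([0,x_k]\times\,]y_k,1])-\pi([0,u_k]\times\,]y_k,1])\ge\lambda(x_k,y_k)-p(u_k).
\]
Hence, $\pi(N)\ge a(1)$.

\emph{Attainment:} Define
\[
b_1(y)=\max_{u\le y}h(u),\qquad B_2(y)=\min_{u\ge y}\big(G_2(u)-a_2(u)\big),
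\]
and put $B_1=G_1-b_1$ and $b_2=G_2-B_2$. Since $a_1$ and $A_2$ are increasing and $p,q\ge0$, we have
\[
a_1-p\le b_1\le a_1\qquad\text{and}\qquad A_2\le B_2\le G_2-a_2=A_2+q .
\]
These inequalities can be rewritten as
\[
a_1\ge b_1,\qquad A_1\ge B_1,\qquad a_2\le b_2,\qquad A_2\le B_2,
\]
and all four are equalities at $0$ and at $1$. By Remark~\ref{remk-basic}(iii), the functions $b_i$ and $B_i$ belong to $\II$. By Remark~\ref{remk-basic}(i),
\[
\pi_i=M[a_i,b_i]+M[A_i,B_i]
\]
is a coupling of $(F_i,G_i)$ concentrated on $T_i$. So $\pi=\pi_1+\pi_2\in\PP$ by Proposition~\ref{prot-split}.

Lemma~\ref{lemm-key} says that $A_i(x)\le B_i(y)$ for all $(x,y)\in N$ and $i=1,2$. Thus $M[A_i,B_i](N)=0$ by Remark~\ref{remk-basic}(ii). We conclude that $\pi(N)\le a_1(1)+a_2(1)=a(1)$.
\end{proof}

In the copula case we obtain the following formula.

\begin{corl}
Let $\phi\in\Phi$, $\Gamma_\phi\in\Delta_\phi$ and $D$ be a closed south-east set. Then
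\[
\max_{C\in\CG}\mu_C(D)=1-\sup\sum_{k=1}^n\Big(x_k-\CB(x_k,y_k)-\hat\Gamma_\phi(u_k)\Big),
\]
where the supremum is over all $n\ge0$, all $0\le u_1\le x_1\le\dots\le u_n\le x_n\le1$ and all $y_k\ge\phi(u_k)$ with $(x_k,y_k)\in D^\sharp$.
\end{corl}

If $D=\{(x,y)\mid y\le\phi(x)\}$, then the best choice is $y_k=\phi(x_k)$. The sums become $\sum_k(\hat\Gamma_\phi(x_k)-\hat\Gamma_\phi(u_k))$, and the greatest mass is $1-\frac12\mathbb{V}_0^1(\hat\Gamma_\phi)$; for diagonal sections, compare~\cite{DJ08}. In this sense the supremum generalizes the total variation. The next example shows that, in contrast with Theorem~\ref{thrm-lower}, no fixed number of points suffices, even for sections with three linear pieces.

\begin{exa}
Let $n\ge2$, $0<\theta<1/n^2$, $\phi={\rm id}$ and $\Gamma_\phi(t)=t-\min\{t,\theta,1-t\}$. Let $D$ be given by $x-y\ge\frac1n$, so that $D^\sharp$ is given by $x-y\le\frac1n$. Since $\lambda(x,y)\ge x-y$, the $D$-system with $u_k=y_k=\frac{k-1}n$ and $x_k=\frac kn$ for $k=1,\dots,n$ has value at least $1-(n-1)\theta$. Hence,
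\[
\mu_C(D)\le(n-1)\theta<\tfrac1n\qquad\text{for all }C\in\CG .
\]
To see that $(n-1)\theta$ is attained, put $I_k=[\frac kn,\frac kn+\theta]$ for $0\le k<n$ and $I_n=[1-\theta,1]$. Let $\sigma$ translate $I_k$ onto $I_{k-1}$ for $k\ge1$, translate $I_0$ onto $I_n$, and fix all other points. For a uniform $X$, the copula of $(X,\sigma(X))$ belongs to $\CG$ and gives $D$ the mass $(n-1)\theta$.

Further, $x-f(x,y)\le x-f(x,0)=p(x)+E_1(x)\le\theta$, so $\lambda\le\frac1n$ on $D^\sharp$. A $D$-system with fewer than $n$ triples thus has value at most $1-\frac1n$, and is not optimal. In particular, a single triple yields at best $\mu_C(D)\le1-\frac1n$, which is true for every copula.
\end{exa}

\begin{remk}
Closed north-west sets are covered by interchanging the two variables, so all closed monotone sets have now been treated. Closedness cannot be dropped from Theorem~\ref{thrm-SE}, as $F=G=H={\rm id}$ and $D=\{(x,y)\mid y<x\}$ show. Nevertheless, every compact subset of a Borel monotone set $D$ lies in a closed monotone subset of $D$ of the same kind. By inner regularity, $\sup_{\pi\in\PP}\pi(D)$ is the supremum of our formulas over these subsets. The infimum of $\pi(D)$ follows by passing to the complement, which is again monotone.
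\end{remk}

\section{Bounds for a sum and a difference}\label{Sec-Sum}

In this section, $F$, $G$ and $H$ are continuous distribution functions on $\mathbb{R}$ such that $H\le\min\{F,G\}$ and $F+G-H$ is increasing. These two conditions hold whenever $F,G,H$ are the distribution functions of some $X$, $Y$ and $\max\{X,Y\}$. We define $p$, $q$ and $U$ as before, with variations taken from $-\infty$.

\begin{corl}
Let $F,G,H$ be as above and $s\in\mathbb{R}$. Over all random pairs with $X\sim F$, $Y\sim G$ and $\max\{X,Y\}\sim H$, it holds that
\begin{align*}
\max\Pr(X+Y\le s)&=\inf_{x,y\ge s/2}\big\{U(x,y)+p(s-y)+q(s-x)\big\},\\
\max\Pr(X+Y\ge s)&=\inf_{x,y\le s/2}\big\{1-F(x)-G(y)+U(x,y)\\
&\hspace{35mm}+q(s-y)+p(s-x)\big\},\\
\max\Pr(X-Y\ge s)&=1-\sup\sum_{k=1}^n\big(F(x_k)-U(x_k,y_k)-p(u_k)\big),
\end{align*}
where $y_k=\max\{u_k,x_k-s\}$ and the supremum is over all $n\ge0$ and all real $u_1\le x_1\le\dots\le u_n\le x_n$.
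\end{corl}
\begin{proof}
Identify $[-\infty,+\infty]$ with $[0,1]$ by an increasing homeomorphism. Then $(F,G,H)$ becomes an admissible triple. The closure of each of the three half-planes is a closed monotone set. It differs from the half-plane only on the boundary of the square, which carries no mass.

For the first formula, use Theorem~\ref{thrm-lower} with $c=s/2$. Since its two minima agree, they also equal the minimum of $p(x_1)+q(y_2)+U(x_2,y_1)$ over $K_1\times K_2$. As $U$ is increasing, we may lower $y_1$ to $s-x_1$ and $x_2$ to $s-y_2$. Infinite values are limits of finite ones by continuity. The second formula is the first one applied to $(-X,-Y)$, as in the proof of Corollary~\ref{corl-upper}.

For the third formula, use Theorem~\ref{thrm-SE}. A point of $D^\sharp$ either is finite with $x-y\le s$, or has $x=-\infty$ or $y=+\infty$. In the latter two cases $\lambda(x,y)=0$ by Corollary~\ref{corl-point}, so such triples may be deleted. Then only $u_1$ can be infinite. As $\lambda$ is decreasing in $y$, the best choice of $y_k$ is $\max\{u_k,x_k-s\}$. The value at $u_1=-\infty$ is again a limit of values at finite points.
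\end{proof}

Interchanging $X$ and $Y$ gives $\max\Pr(X-Y\le s)$, and taking complements gives the minima of the probabilities of the four strict inequalities. For $H=G\le F$, the class consists of the pairs with marginals $F,G$ and $X\le Y$ almost surely. The ordered setting of~\cite{CLW22,CW26a,K14} with continuous marginals is thus included.

\begin{thebibliography}{99}
\bibitem{AMZ20} S. Arnold, I. Molchanov, J.F. Ziegel, Bivariate distributions with ordered marginals, J. Multivariate Anal. 177 (2020) 104585.
\bibitem{CLW22} Y. Chen, L. Lin, R. Wang, Risk aggregation under dependence uncertainty and an order constraint, Insurance Math. Econom. 102 (2022) 169--187.
\bibitem{CW26a} B. C\^ot\'e, R. Wang, Probability of worthwhile effect of monotone-response treatments, arXiv:2607.14414.
\bibitem{CW26b} B. C\^ot\'e, R. Wang, The upper copula capacity, arXiv:2611.25237.
\bibitem{BMJ19} B. De Baets, H. De Meyer, T. Jwaid, On the degree of asymmetry of a quasi-copula with respect to a curve, Fuzzy Sets Syst. 354 (2019) 84--103.
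\bibitem{DJ08} F. Durante, P. Jaworski, Absolutely continuous copulas with given diagonal sections, Comm. Statist. Theory Methods 37 (2008) 2924--2942.
\bibitem{EHJ03} P. Embrechts, A. H\"oing, A. Juri, Using copulae to bound the Value-at-Risk for functions of dependent risks, Finance Stoch. 7 (2003) 145--167.
\bibitem{FNS87} M.J. Frank, R.B. Nelsen, B. Schweizer, Best-possible bounds for the distribution of a sum -- a problem of Kolmogorov, Probab. Theory Related Fields 74 (1987) 199--211.
\bibitem{K14} J.H. Kim, Identifying the distribution of treatment effects under support restrictions, arXiv:1410.5885.
\bibitem{KMS24} D. Kokol Bukov\v{s}ek, B. Moj\v{s}kerc, N. Stopar, Exact upper bound for copulas with a given diagonal section, Fuzzy Sets Syst. 480 (2024) 108865.
\bibitem{LP19} T. Lux, A. Papapantoleon, Model-free bounds on Value-at-Risk using extreme value information and statistical distances, Insurance Math. Econom. 86 (2019) 73--83.
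\bibitem{M81} G.D. Makarov, Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed, Theory Probab. Appl. 26 (1981) 803--806.
\bibitem{N06} R.B. Nelsen, An Introduction to Copulas, 2nd ed., Springer, New York, 2006.
\bibitem{NW22} M. Nutz, R. Wang, The directional optimal transport, Ann. Appl. Probab. 32 (2022) 1400--1420.
\bibitem{OS24} M. Omladi\v{c}, D. \v{S}kulj, A complete characterization of maximal copulas with a given track section, preprint.
\bibitem{OSZ24} Y. Ouyang, Y. Sun, H.-P. Zhang, On the pointwise supremum of the set of copulas with a given curvilinear section, arXiv:2412.20629.
\bibitem{R82} L. R\"uschendorf, Random variables with maximum sums, Adv. Appl. Probab. 14 (1982) 623--632.
\bibitem{S59} A. Sklar, Fonctions de r\'epartition \`a $n$ dimensions et leurs marges, Publ. Inst. Statist. Univ. Paris 8 (1959) 229--231.
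\bibitem{WD90} R.C. Williamson, T. Downs, Probabilistic arithmetic I: Numerical methods for calculating convolutions and dependency bounds, Int. J. Approx. Reason. 4 (1990) 89--158.
\end{thebibliography}

\end{document}
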